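# Deriving the Complexity of All Fixed-step First-order Methods from Continuous-time Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary differential equation (ODE) models are usually matched with optimization methods one pair at a time. We prove that the two classes are equally powerful. Consider $L$-smooth convex or $\mu$-strongly convex functions, and any nonnegative combination of function value, squared gradient norm and squared distance as the performance measure. Up to an arbitrarily small change of accuracy, the best fixed-step method needs $(T^\star+o(1))\sqrt L$ steps. Here $T^\star$ is the least length of a continuous-time model reaching the same accuracy, and length is invariant under time rescaling. The main step turns an arbitrary discrete method, with no regularity in its coefficients, into a smooth ODE system with a continuous performance estimation proof. We also evaluate $T^\star$ for the gradient norm. In particular, the best fixed-step method guaranteeing $\|\nabla f(x_N)\|\le\varepsilon\|x_0-x^\star\|$ takes asymptotically $\pi\sqrt L/\mathrm{AGM}(\sqrt{\mu+\varepsilon},\sqrt{2\varepsilon})$ steps.

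## 1 Introduction

This paper concerns the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x)$$

for a smooth convex function $f$. Since (Su et al., 2014), accelerated methods for it have often been studied through ODEs.

Ushiyama, Sato and Matsuo (2024) used a continuous performance estimation problem (PEP) to derive rates for

$$\ddot x+\alpha(t)\dot x+2\nabla f(x)=0. \tag{1}$$

They call a rate optimal when it agrees with that of an optimal discrete method, and they choose the coefficient 2 so that the known pairs agree. They leave open both lower bounds for ODEs and the discretization of fast ODEs.

Behind this lies a more basic question: does working in continuous time lose anything? A discrete method may use long steps, restarts or several interleaved sequences, and it need not have a continuous limit. The best such method could conceivably beat every ODE. We show that it cannot, even in the leading constant.

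### 1.1 Contributions

**Every method is matched by a model.** Whatever fixed-step methods guarantee in $T\sqrt L$ steps for large $L$, a smooth continuous-time model of length $T$ guarantees as well, with arbitrarily small losses in length and accuracy. This is the main result, Theorem 3.1(i).

**The two complexities coincide.** Conversely, every valid estimate for a model passes to a method, however it was proved. Hence continuous time determines the leading constant of the discrete complexity (Corollary 3.2).

**Optimal constants for the gradient norm.** We evaluate this constant for all $\mu\ge0$ and all weighted initial conditions. An ODE of the form (1) attains it (Theorem 3.3).

### 1.2 Notations and settings

The class $\mathcal F_{\mu,L}$ consists of $\mu$-strongly convex, $L$-smooth functions with a minimizer $x^\star$, where $\mu\ge0$ is fixed. We write

$$\Delta=f(x_0)-f^\star,\qquad R=\|x_0-x^\star\|.$$

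The Moreau envelope is $f_\sigma(x)=\min_z\{f(z)+\|z-x\|^2/(2\sigma)\}$, and the minimizing $z$ is $\mathrm{prox}_{\sigma f}(x)$. Inequalities in $\mathbb R^2$ are componentwise, and $\mathbf 1=(1,1)^\top$. AGM is the arithmetic-geometric mean.

### 1.3 Related works

#### 1.3.1 ODE approach and analysis

Muehlebach & Jordan (2020) prove continuous-time lower bounds after normalizing the vector field. Ushiyama et al. (2022) use numerical stability to fix the time scale up to a constant factor. Our results determine such a factor.

Weak discrete gradients carry particular Lyapunov proofs to discrete time (Ushiyama et al., 2023). In this way Ushiyama (2025) discretizes the ODE of the information-theoretic exact method (ITEM). These works start from a given ODE and proof, whereas our main result starts from an arbitrary method.

#### 1.3.2 Performance estimation problem

PEP is due to Drori & Teboulle (2014), and its tightness to Taylor et al. (2017). Exact complexities are known for function values (Kim & Fessler, 2016; Drori, 2017; 2026) and for distances (Taylor & Drori, 2022; Drori & Taylor, 2022).

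For gradient norms of convex functions, the relevant methods are OGM-G (Kim & Fessler, 2021) and lemniscate acceleration (Kim et al., 2026). Their ODEs appear in (Suh et al., 2022) and (Kim et al., 2026). We claim no novelty for these two cases of Theorem 3.3. Its case $\eta_2=0$ is also related to function-value results by H-duality (cf. Shu & Wang, 2026).

The closest technique is that of Grimmer et al. (2026). They factor the multiplier matrix of a PEP to prove optimality and uniqueness of particular methods for convex functions. The elimination in Appendix A is a factorization of that kind; we use it to construct an ODE.

### 1.4 Brief review on continuous PEP

Kim & Yang (2023) write ODE models as integro-differential equations and certify their rates by positive semidefinite kernels. The framework cPEP$^\star$ of Ushiyama et al. (2024) attaches multipliers to the chain rule and to convexity inequalities, and then integrates by parts. In both, the form of the ODE is chosen first. Section 2 reverses this order and lets the multipliers determine the ODE.

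### 1.5 Our setting

Fix $c_1,c_2,c_3\ge0$, not all zero, and put

$$\mathcal E(x)=c_1(f(x)-f^\star)+c_2\|\nabla f(x)\|^2+c_3\|x-x^\star\|^2 .$$

A *fixed-step method* computes $x_k=x_0-\sum_{j<k}\kappa_{kj}\nabla f(x_j)$ for $1\le k\le N$. Its coefficients are arbitrary real numbers independent of $f$ and $x_0$. It *attains* $\eta=(\eta_1,\eta_2)\ge0$ if

$$\mathcal E(x_N)\le\eta_1\Delta+\eta_2R^2$$

for all $d$, $f\in\mathcal F_{\mu,L}$, $x_0$ and $x^\star$. Let $N_L(\eta)$ be the least $N$ for which some method attains $\eta$.

A *model* is a system

$$\dot x(t)=-\int_0^tH(t,\tau)\nabla f(x(\tau))\,\mathrm d\tau,\quad x(0)=x_0,\qquad \hat x=x_0-\int_0^TK(\tau)\nabla f(x(\tau))\,\mathrm d\tau, \tag{2}$$

where $H$ and $K$ are smooth up to the boundary, $H(t,t)>0$ and $K(T)=0$. The output $\hat x=x(T)$ is one admissible choice. The *length* of the model is

$$\int_0^T\sqrt{H(t,t)/2}\,\mathrm dt .$$

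A time change $t=\psi(s)$ multiplies the kernel by $\psi'(s)\psi'(s')$, so it preserves length. ODE (1) with smooth $\alpha$ has $H=2\exp(-\int_\tau^t\alpha)$ and length $T$.

The known gradient-norm estimates use dampings that blow up at the final time. To work with smooth kernels, we let $\mathcal E_\sigma$ be $\mathcal E$ with $f$ replaced by $f_\sigma$. It satisfies $\mathcal E_\sigma\le\mathcal E$ and tends to $\mathcal E$ as $\sigma\to0$.

A model *attains $\eta$ at resolution $\sigma$* if $\mathcal E_\sigma(\hat x)\le\eta_1\Delta+\eta_2R^2$ for all $d$, all $L<\infty$, and all $f\in\mathcal F_{\mu,L}$, $x_0$ and $x^\star$. Define

$$T^\star(\eta)=\sup_{\eta'>\eta,\ \sigma>0}\ \inf\{\text{lengths of models attaining }\eta'\text{ at resolution }\sigma\}.$$

### 1.6 Key ODE models and summary of results

Our results give $N_L(\eta)\sim T^\star(\eta)\sqrt L$. Table 1 lists special cases for the gradient norm.

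Table 1: Optimal estimates $\|\nabla f\|^2\le\eta_1\Delta+\eta_2R^2$ at length $T$. Here $\varpi\approx2.622$ is the lemniscate constant.

| Case | Estimate | Achieving ODE |
|---|---|---|
| $\mu=\eta_2=0$ | $\eta_1=4/T^2$ | OGM-G ODE |
| $\mu=\eta_1=0$ | $\eta_2=\varpi^4/T^4$ | lemniscate ODE |
| $\eta_2=\mu\eta_1/2$ | $\eta_1=4\mu/\sinh^2(\sqrt\mu T)$ | ITEM-G ODE (Kim & Yang, 2023) |
| $\eta=(0,\varepsilon^2)$ | $T=\pi/\mathrm{AGM}(\sqrt{\mu+\varepsilon},\sqrt{2\varepsilon})$ | Theorem 3.3 |

## 2 Continuous performance estimation problem with an unknown model

### 2.1 Relaxing the problem

Translate so that $x_0=0$. Let $\varphi=f-\frac\mu2\|\cdot\|^2$ and $g(t)=\nabla\varphi(x(t))$. Besides the trajectory we use two points, indexed by $p\in\{\star,o\}$:

$$y_\star=x^\star,\qquad y_o=\mathrm{prox}_{\sigma f}(\hat x).$$

Put $G=\nabla f(y_o)$, so that $y_o+\sigma G=\hat x$. Write $y=(y_\star,y_o)$ and $\omega=(y,G)$. The gradients of $\varphi$ at the two points are $\mathbf g=(-\mu y_\star,\ G-\mu y_o)$. Products of vectors are inner products, so every quadratic form may be treated as a form in scalar variables.

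With $\nu=(\eta_1-c_1,\ c_1)$, we have

$$\mathcal E_\sigma(\hat x)-\eta_1\Delta-\eta_2R^2=\sum_p\nu_p(\varphi(y_p)-\varphi(0))+q(\omega), \tag{3}$$

$$q(\omega)=\frac\mu2\sum_p\nu_py_p^2+\Big(c_2+\frac{\sigma c_1}2\Big)G^2+c_3(y_o+\sigma G-y_\star)^2-\eta_2y_\star^2 .$$

The coefficient of $G^2$ is $c_\sigma=c_2+\sigma c_1/2+\sigma^2c_3>0$. Since $\sigma\|G\|\le\|\hat x-x^\star\|$, we also have $c_\sigma\|G\|^2\le\mathcal E_\sigma(\hat x)$.

We retain only the chain rule and the inequalities $D(j,i)=\varphi_i-\varphi_j-g_j(x_i-x_j)\ge0$, where $i$ and $j$ label trajectory points, $y_\star$ or $y_o$.

### 2.2 Dual problem

A *plan* on $[0,T]$ consists of smooth functions

$$\ell(t)>0,\qquad a(t)\ge0,\qquad \lambda(t,\tau)\ge0,\qquad v(t),\pi(t)\in\mathbb R_+^2,\qquad M(t)\in\mathbb R^{2\times2},$$

with $\mathbf 1^\top\pi=1$, $v(T)=0$ and $\dot M=\pi v^\top$. Put $r=a+\mathbf 1^\top v+\int_0^t\lambda(t,\tau)\mathrm d\tau$. We require

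$$b(t):=r\pi-\frac{\mathrm d}{\mathrm dt}(\ell\pi)-\int_t^T\lambda(\tau,t)\pi(\tau)\,\mathrm d\tau\ge0 . \tag{4}$$

We also require that $B=M(T)-\mathrm{diag}\big(\ell(T)\pi(T)+\int_0^Tb\big)$ have nonpositive off-diagonal entries and nonnegative row sums.

Start from $\int_0^T\ell\,(g\dot x-\frac{\mathrm d}{\mathrm dt}\varphi(x))=0$ and add the following inequalities, integrating over $t$ and $\tau<t$ where they occur.

| Inequality | $D(t,\tau)$ | $D(t,0)$ | $D(t,p)$ | $D(p,t)$ | $D(p,T)$ | $D(p,p')$ | $D(p,0)$ |
|---|---|---|---|---|---|---|---|
| Weight | $\lambda$ | $a$ | $v_p$ | $b_p$ | $\ell(T)\pi_p(T)$ | $-B_{pp'}$ | $(B\mathbf 1)_p$ |

The values of $\varphi$ along the trajectory cancel, as one sees by summing the components of (4). Define

$$W=\ell\dot x+rx-\int_0^t\lambda(t,\tau)x(\tau)\,\mathrm d\tau .$$

Integration by parts gives $\int_0^T\pi W=\ell(T)\pi(T)x(T)+\int_0^Tbx$. The sum of the inequalities therefore reads

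$$\sum_p(M(0)^\top\mathbf 1)_p(\varphi(y_p)-\varphi(0))\le\mathbf g^\top M(0)y+\int_0^T(g-\pi^\top\mathbf g)(W-v^\top y)\,\mathrm dt . \tag{5}$$

### 2.3 From a feasible solution to a model

**Proposition 2.1.** *Take a plan and a quadratic form $\tilde q(\omega)$ with positive coefficient of $G^2$. Put*

$$\tilde\nu=M(0)^\top\mathbf 1,\qquad Q_t=\tilde q+\mathbf g^\top M(t)y,\qquad \Pi_t(y)=-\min_GQ_t(y,G).$$

*Assume that every $\Pi_t$ is positive definite and that $Q_T\le0$ on the plane $y_o+\sigma G=0$. Then there are models satisfying*

$$\sum_p\tilde\nu_p(\varphi(y_p)-\varphi(0))+\tilde q(\omega)\le0$$

*for all $f$, with lengths arbitrarily close to*

$$\int_0^T\sqrt{\frac{v^\top\Pi_t^{-1}v}{4\ell}}\,\mathrm dt. \tag{6}$$

*Proof.* We use a saddle-point variant of Nesterov's estimate sequences (Nesterov, 2018). Let

$$V_t(\omega)=Q_0(\omega)+\int_0^t(g-\pi^\top\mathbf g)(W-v^\top y)\,\mathrm d\tau .$$

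As a polynomial in $\omega$, it has the nondegenerate quadratic part $Q_t$. Its critical point $\hat\omega(t)$ is a linear function of $\int_0^tvg$ and $\int_0^t\pi W$, with smooth coefficients. The first integral enters $\hat y$ through the matrix $-\frac12\Pi_t^{-1}$.

For $\beta>0$, define the trajectory and the output by

$$W=v^\top\hat y-\beta I,\qquad I(t)=\int_0^t(g-\pi^\top\hat{\mathbf g})\,\mathrm d\tau,\qquad \hat x=\hat y_o(T)+\sigma\hat G(T).$$

These are linear Volterra equations of the second kind for $(\dot x,W)$, in which $\nabla f(x)$ appears only under integrals. Solving them gives (2) with smooth kernels and

$$H(t,t)=\big(\tfrac12v^\top\Pi_t^{-1}v+\beta\big)/\ell .$$

Moreover $K(T)=0$, because $v(T)=0$. The length tends to (6) as $\beta\to0$.

Since $\hat\omega$ is critical, $\frac{\mathrm d}{\mathrm dt}V_t(\hat\omega(t))=-\beta I\dot I$. As $V_0(\hat\omega(0))=0$, this gives $V_T(\hat\omega(T))\le0$. For the true $\omega$, the difference $\omega-\hat\omega(T)$ lies in the plane $y_o+\sigma G=0$. Hence

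$$V_T(\omega)=V_T(\hat\omega(T))+Q_T(\omega-\hat\omega(T))\le0,$$

and (5) gives the claim. ∎

## 3 Main results

Appendices A–C contain the proofs.

### 3.1 For all performance measures

**Theorem 3.1.** *Let $0\le\eta<\eta'$ and $0<T<T'$.*

*(i) Suppose that, for arbitrarily large $L$, some fixed-step method attains $\eta$ in at most $T\sqrt L$ steps. Then for every $\sigma>0$, some model of length at most $T'$ attains $\eta'$ at resolution $\sigma$.*

*(ii) Suppose that, for arbitrarily small $\sigma$, some model of length at most $T$ attains $\eta$ at resolution $\sigma$. Then for all large $L$, some fixed-step method attains $\eta'$ in at most $T'\sqrt L$ steps.*

In (i), the methods for different $L$ need not be related to one another.

**Corollary 3.2.** *If $\mu>0$, then for every $\eta\ne0$,*

$$\lim_{L\to\infty}\frac{N_L(\eta)}{\sqrt L}=T^\star(\eta).$$

*If $\mu=0$, the same holds at every $\eta>0$ where the monotone function $T^\star$ is continuous.*

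### 3.2 For gradient norms

**Theorem 3.3.** *Let $\mathcal E=\|\nabla f\|^2$, $\mu\ge0$ and $\eta\ne0$. Then*

$$\lim_{L\to\infty}\frac{N_L(\eta)}{\sqrt L}=T^\star(\eta)=\int_{\sqrt{\eta_1}}^\infty\frac{\mathrm ds}{\sqrt{s^4/4+\mu s^2+\eta_2-\mu\eta_1/2}} . \tag{7}$$

*Let $s(t)$ solve $\dot s=\sqrt{s^4/4+\mu s^2+\eta_2-\mu\eta_1/2}$ with $s(0)=\sqrt{\eta_1}$. The solution of (1) with $\alpha=3\dot s/s$ and $\dot x(0)=0$ satisfies*

$$\|\nabla f(x(T^\star))\|^2\le\eta_1\Delta+\eta_2R^2 .$$

For $\eta=(0,\varepsilon^2)$, the substitution $u=(s-2\varepsilon/s)/2$ turns (7) into

$$\int_{-\infty}^{\infty}\frac{\mathrm du}{\sqrt{(u^2+2\varepsilon)(u^2+\mu+\varepsilon)}}.$$

Gauss's formula for the AGM then gives the last row of Table 1.

## 4 Discussions and conclusions

**Continuous PEP is complete for design.** The model in Theorem 3.1(i) comes from Proposition 2.1. Thus every leading constant available to fixed-step methods can be approached by an ODE system whose proof uses only convexity and the chain rule. Smoothness enters only through the conversion of length into steps.

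**Why the coefficient is 2.** With this coefficient, one unit of time costs $\sqrt L$ gradient evaluations, for every measure $\mathcal E$. Shifted gradients $\nabla f(x+\beta\dot x)$ must be excluded from this normalization. Indeed, for constant $\beta$ and $\alpha=1/\beta$, the point $x+\beta\dot x$ follows gradient flow at the arbitrary speed $2\beta$.

**What remains open.** The results concern fixed-step methods and the leading order in $L$. They make no claim about adaptive coefficients. Part (ii) is proved for smooth kernels, so it does not directly cover a damping such as $3/t$ at $t=0$. The models in (i) may have many auxiliary variables, and we do not know whether (1) suffices for every mixed measure.

## A From methods to models

We prove Theorem 3.1(i). Take a method attaining $\eta$ with $N\le T\sqrt L$, and put $h=(L-\mu)^{-1/2}$. The constants $C$ and $\mathrm O(\cdot)$ are independent of $L$ and of the method.

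We use the following interpolation theorem (Taylor et al., 2017, for finite families; Azagra & Mudarra, 2017, in general). Data $(x_i,g_i,\varphi_i)$ come from a convex $h^{-2}$-smooth function if and only if, for all $i,j$,

$$D_h(j,i):=\varphi_i-\varphi_j-g_j(x_i-x_j)-\tfrac{h^2}2(g_i-g_j)^2\ge0. \tag{8}$$

### A.1 Relaxing the problem

Again let $x_0=0$ and $\varphi=f-\frac\mu2\|\cdot\|^2$. Each $x_k$ is a fixed linear combination of the $g_j=\nabla\varphi(x_j)$ with $j<k$. If two iterates coincide for every $f$, we delete the later one, or stop earlier if it is the output. So assume that none do.

**A test function.** On $\ell^2$, take the quadratic with Hessian form

$$(\mu+1)\|x\|^2+\frac1{16h^2}\sum_{i\ge1}(x^{(i+1)}-x^{(i)})^2 .$$

Let its minimizer be the unit vector proportional to $(\varrho^i)_i$, where $\varrho\in(0,1)$ and $(1-\varrho)^2=16h^2(\mu+1)\varrho$. This is a variant of the hard quadratic in (Nesterov, 2018).

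Here $\Delta\le\mu+1$, and $\nabla f(0)$ is supported on the first coordinate. Hence $x_k$ is supported on the first $k$ coordinates. For small $h$ we have $I\preceq\nabla^2\varphi\preceq I/(2h^2)$, so

$$D_h(\star,k)=D_h(k,\star)\ge\tfrac14\|x_k-x^\star\|^2\ge\tfrac14\varrho^{2N}\ge1/C. \tag{9}$$

These finitely many data lie in a finite-dimensional subspace.

**Multipliers.** Regard $g_0,\dots,g_N$, $x_\star$ and all values as free variables, with $g_\star=-\mu x_\star$. Let $\mathcal P=\mathcal E(x_N)-\eta_1\Delta-\eta_2R^2$. By scaling and orthogonal sums, the vectors $((D_h(j,i))_{i\ne j},\mathcal P)$ form a convex cone. By (8), this cone misses the open positive orthant.

Each $D_h(j,i)$ is positive for some $f$. For pairs containing $\star$, use (9). For the others, take $f$ with $x_i\ne x_j$ and mix it slightly with $\frac{L+\mu}4\|\cdot\|^2$. A separating functional therefore has a positive coefficient on $\mathcal P$. This gives $\lambda(j,i)\ge0$ with

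$$\mathcal P+\sum\lambda(j,i)D_h(j,i)\le0 \tag{10}$$

for all values of the variables. By (9), $\sum_k\lambda(\star,k)\le C$.

Add a node $o$ with $x_o+\sigma G=x_N$, where $G=g_o+\mu x_o$. Dropping squares from (8) shows that, for all values of the variables,

$$D_h(o,N)\le f_N-f_o-\sigma G^2,\qquad D_h(o,N)+D_h(N,o)\le\tfrac\sigma2\big((\nabla f_N)^2-G^2\big).$$

Adding these with weights $c_1$ and $2c_2/\sigma$ gives (10) with $\mathcal E_\sigma$ in place of $\mathcal E$.

View $\lambda(j,i)$ as a flow from $j$ to $i$. The total flow leaving $\star$ and $o$ is bounded. Since the values are free, (3) shows that the net outflow is $\nu_p$ at $p\in\{\star,o\}$, is $-\eta_1$ at $0$, and vanishes elsewhere.

Put $y_i=x_i-h^2g_i$. Then

$$g_j(x_j-x_i)-\tfrac{h^2}2(g_i-g_j)^2=g_j(y_j-y_i)+\tfrac{h^2}2(g_j^2-g_i^2).$$

Add a node $-1$ with $y_{-1}=0$ and $\lambda(0,-1)=\eta_1$. Flow is now conserved at $0,\dots,N$. From here on let $\omega=(y_\star,y_o,g_o+\mu y_o)$, which changes $\omega$ by $\mathrm O(h^2)|\omega|$. Since $\eta_1g_0y_0\le-\frac{h^2}2\eta_1g_0^2$, inequality (10) implies

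$$q(\omega)+\mathcal B\le Ch^2|\omega|^2,\qquad \mathcal B=\sum\lambda(j,i)g_j(y_j-y_i). \tag{11}$$

### A.2 Modification of the dual solution

We eliminate the nodes $N,N-1,\dots,0$ in turn, as in taking the trace of a Markov chain. Start with $\lambda^N=\lambda$. Let $m_k$ be the flow through $k$ in $\lambda^k$, and set

$$P_{ki}=\lambda^k(k,i)/m_k,\qquad \lambda^{k-1}(j,i)=\lambda^k(j,i)+\lambda^k(j,k)P_{ki},$$

discarding loops. If $m_k=0$, put $P_{k,-1}=1$ and the other $P_{ki}$ equal to zero. Net outflows are preserved. For the corresponding bilinear forms, direct substitution gives

$$\mathcal B^k=\mathcal B^{k-1}\quad\text{if}\quad m_kg_k=\sum_j\lambda^k(j,k)g_j. \tag{12}$$

Define

$$u_k=(\lambda^k(p,k))_p,\qquad b_k=(\lambda(p,k))_p,\qquad w_k=\mathbf 1^\top u_k,\qquad P_k=(P_{kp})_p,\qquad v_k=w_kP_k .$$

Let $M_k$ be the $2\times2$ matrix with diagonal entries $\sum_i\lambda^k(p,i)$ and off-diagonal entries $-\lambda^k(p,p')$. The elimination rule gives

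$$u_k=b_k+\sum_{j>k}P_{jk}u_j,\qquad M_k-M_{k-1}=u_kP_k^\top,\qquad M_k\mathbf 1\ge u_k,\qquad M_{-1}^\top\mathbf 1=\nu . \tag{13}$$

The matrices $M_k$, the numbers $w_k\le m_k$, and the sums $\sum_k|b_k|$ and $\sum_k|v_k|$ are all bounded. Put $Q^k=q+\mathbf g^\top M_ky$ and $\Pi^k=-\min_GQ^k$.

**Lemma A.1.** *For $0\le k\le N$ and $y\in\mathbb R^2$, the quantity $\Pi^k(y)+Ch|y|^2$ is nonnegative, and*

$$(v_k^\top y)^2\le4h^2w_k\big(\Pi^k(y)+Ch|y|^2\big). \tag{14}$$

*Moreover, $Q^N\le Ch^2|\omega|^2$ on the plane $y_o+\sigma G=0$.*

*Proof.* For the last claim, set $g_0=\dots=g_N=0$ in (11).

For the others, set $g_j=0$ for $j<k$. Then $y_j=0$ for $j<k$, and $y_k=-h^2g_k$. Choose $g_{k+1},\dots,g_N$ successively by (12), so that $\mathcal B=\mathcal B^k$. The variables $x_\star,g_o,g_k$ remain free. By (11), a quadratic form

$$Q^k(\omega)+\mathrm O(h^2)|\omega|^2-m_kg_kP_k^\top y+h^2g_ku_k^\top\mathbf g-h^2m_kg_k^2$$

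in $(\omega,g_k)\in\mathbb R^4$ is nonpositive on a three-dimensional subspace.

The form is positive on the $G$-axis. Its minimum over $G$ is therefore nonpositive for all $(y,g_k)$. Otherwise it would be positive definite on a plane, and that plane would meet the subspace.

Taking $g_k=0$ proves the first claim. If $m_k=0$, then (14) is trivial. Otherwise substitute $g_k=\zeta/(h\sqrt{m_k})$. Since $|u_k|/\sqrt{m_k}\le\sqrt{w_k}\le C$, we obtain

$$\frac{\sqrt{m_k}}h\,|\zeta P_k^\top y|\le(1+Ch)\zeta^2+\Pi^k(y)+Ch|y|^2 .$$

Optimizing over $\zeta$ and using $w_k\le m_k$ gives (14). ∎

In particular, $|v_k|\le Ch\sqrt{w_k}$.

### A.3 Feasible solution of the continuous problem

We construct a plan on $[0,N+1]$. Fix a small $\epsilon>0$ and a smaller $\theta>0$, both independent of $L$. Set

$$\delta=h^{3/2},\qquad \vartheta=h^{1/4},\qquad J=(1-\vartheta)I+\tfrac\vartheta2\mathbf 1\mathbf 1^\top .$$

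Let $\pi_k=Ju_k/w_k$, or $\pi_k=\frac12\mathbf 1$ if $w_k=0$, and let $\pi_{N+1}=\pi_N$. Choose smooth probability densities $\chi_k^1,\dots,\chi_k^4$ supported inside the four successive quarters of $[k,k+1]$. Starting from $\ell(0)=\delta$ and $\pi(0)=\pi_0$, define

$$\begin{aligned}
\lambda(t,\tau)&=\sum_{0\le j<k}w_kP_{kj}\chi_k^1(t)\chi_j^3(\tau), & v&=\sum_kv_k\chi_k^2,\\
a&=\sum_k\Big(w_kP_{k,-1}\chi_k^1+\frac{2\delta}\vartheta\chi_k^4\Big), & \dot\pi&=\sum_k(\pi_{k+1}-\pi_k)\chi_k^4,\\
\dot\ell&=\sum_k\big((w_k-\mathbf 1^\top v_k)\chi_k^1+\mathbf 1^\top v_k\chi_k^2-w_k\chi_k^3\big).
\end{aligned}$$

Then $\ell\ge\delta$. The function $b$ of (4) vanishes on the first two quarters. On the third it equals $Jb_k\chi_k^3$, by (13). On the fourth it equals $\delta(\pi_k-\pi_{k+1}+2\pi/\vartheta)\chi_k^4$, which is nonnegative because $\pi\ge\frac\vartheta2\mathbf 1$. The fourth quarters contribute $\mathrm O(N\delta/\vartheta)=\mathrm O(h^{1/4})$ to $\int b$.

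Let $e_o=(0,1)^\top$. Choose the terminal matrix of the plan so that

$$B=M_N-\mathrm{diag}\Big(\sum_kb_k\Big)+\theta e_oe_o^\top .$$

This $B$ has the required signs. By (13) and $|v_k|\le Ch$, for $t\in[k,k+1]$,

$$M(t)=M_k+\theta e_oe_o^\top+\mathrm O(h^{1/4}),\qquad \tilde\nu=\nu+\theta e_o+\mathrm O(h^{1/4}).$$

We apply Proposition 2.1 with

$$\tilde q=q+\frac\mu2\sum_p(\tilde\nu_p-\nu_p)y_p^2-2\epsilon(c_\sigma G^2+y_\star^2).$$

**Feasibility.** Write $Q^k=c_\sigma G^2+GZ-\Gamma(y)$, so that $\Pi^k=\Gamma+Z^2/(4c_\sigma)$. Here $Z=z_1y_o-z_2y_\star$ with $0\le z_2\le z_1$. With $Z_\theta=Z+\theta y_o$, we have

$$Q_t=(1-2\epsilon)c_\sigma G^2+GZ_\theta-\Gamma-\tfrac{\mu\theta}2y_o^2-2\epsilon y_\star^2+\mathrm O(h^{1/4})|\omega|^2 . \tag{15}$$

Solving for $y_o$ in terms of $Z_\theta$ and $y_\star$ gives

$$|Z|\le|Z_\theta|+\theta|y_\star|,\qquad |y_o|\le|Z_\theta|/\theta+|y_\star| .$$

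Choose $\theta$ with $(1+1/\epsilon)\theta^2\le4c_\sigma\epsilon$. Young's inequality then gives, for some $\kappa>0$ independent of $L$ and for all small $h$,

$$\Pi_t\ge\Pi^k+\epsilon\Big(\frac{Z_\theta^2}{4c_\sigma}+y_\star^2\Big)-Ch^{1/4}|y|^2\ge\Pi^k+\kappa|y|^2 .$$

By Lemma A.1, $\Pi_t$ is positive definite and $v_k^\top\Pi_t^{-1}v_k\le4h^2w_k$.

On the plane $y_o=-\sigma G$, the extra term $\theta Gy_o$ in (15) is nonpositive. The terms containing $\epsilon$ dominate the errors, so Lemma A.1 also gives the terminal condition.

**Length.** On the support of $\chi_k^2$,

$$\ell\ge h^{3/2}+w_k-Ch\sqrt{w_k}\ge(1-C'\sqrt h)\,w_k .$$

Thus (6) is at most $(N+1)h(1+\mathrm O(\sqrt h))$, which is less than $T'$ for large $L$.

**Accuracy.** Proposition 2.1 and (3) give

$$\mathcal E_\sigma(\hat x)-\eta_1\Delta-\eta_2R^2+\sum_p(\tilde\nu_p-\nu_p)(f(y_p)-f(0))\le2\epsilon(c_\sigma\|G\|^2+R^2).$$

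For small $h$ the sum is at least $-2\theta\Delta$. Hence

$$(1-2\epsilon)\mathcal E_\sigma(\hat x)\le(\eta_1+2\theta)\Delta+(\eta_2+2\epsilon)R^2 .$$

For small $\epsilon$ and $\theta$, the model attains $\eta'$. ∎

## B From models to methods

We prove Theorem 3.1(ii) and Corollary 3.2. Fix a model attaining $\eta$ at resolution $\sigma$. Rescale time so that $H(t,t)=2$, and call the new horizon $T_0\le T$.

Differentiating (2), inverting the resulting Volterra equation and integrating by parts gives

$$\ddot x+\mathcal A\dot x+2\nabla f(x)=0,\qquad \hat x=x_0+\int_0^{T_0}K_1\dot x\,\mathrm dt .$$

Here $\mathcal Av(t)=\alpha(t)v(t)+\int_0^tA(t,s)v(s)\mathrm ds$, and $\alpha,A,K_1$ are smooth. The formula for $\hat x$ uses $K(T_0)=0$.

### B.1 Lagrange dual problem

*Test data* consist of a piecewise continuous $\gamma:[0,T_0]\to\mathbb R^d$, vectors $\xi(0)$ and $G$, and numbers $\phi(0)$ and $\phi_o$. The values of $\gamma$ at $0$ and at its jumps are arbitrary. Define

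$$\ddot\xi+\mathcal A\dot\xi+2\gamma=0,\qquad \dot\xi(0)=0,\qquad \dot\phi=\langle\gamma,\dot\xi\rangle ,$$

and let $\hat\xi$ be the corresponding output. Put $(\xi_o,\gamma_o)=(\hat\xi-\sigma G,\,G)$ and $(\xi_\star,\gamma_\star,\phi_\star)=0$. For $i,j\in[0,T_0]\cup\{\star,o\}$, let

$$D(j,i)=\phi_i-\phi_j-\langle\gamma_j,\xi_i-\xi_j\rangle-\tfrac\mu2\|\xi_i-\xi_j\|^2,$$

$$\mathcal P=c_1\big(\phi_o+\tfrac\sigma2\|G\|^2\big)+c_2\|G\|^2+c_3\|\hat\xi\|^2-\eta_1\phi(0)-\eta_2\|\xi(0)\|^2 .$$

**Lemma B.1.** *There is a finite measure $\lambda\ge0$ on the pairs $i\ne j$ such that $\mathcal P+\int D\,\mathrm d\lambda\le0$ for all test data. The inequality persists if $\phi(t)$ is replaced by $\phi(t)-e(t)$, where $e$ is a nondecreasing step function vanishing near $0$.*

*Proof. Separation.* First assume that $t\mapsto\gamma(\sqrt t)$ is $C^1$. Then so is $t\mapsto\xi(\sqrt t)$. Let $\chi=(i^2-j^2)^2$ for two times, and $\chi=1$ for the other distinct pairs. With $\tilde\gamma=\gamma-\mu\xi$,

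$$D(s,t)=\int_s^t\langle\tilde\gamma(u)-\tilde\gamma(s),\dot\xi(u)\rangle\,\mathrm du .$$

Hence $D/\chi$ extends continuously to the compact set $\mathcal K$ of all these pairs together with the time diagonal.

Suppose $D/\chi>0$ on $\mathcal K$. Then $D(j,i)\ge c\|\tilde\gamma_i-\tilde\gamma_j\|^2$ for some $c>0$. By (8), the data come from a smooth $\mu$-strongly convex function, so $\mathcal P\le0$.

The pairs $(D/\chi,\mathcal P)$ thus form a convex cone in $C(\mathcal K)\times\mathbb R$ that misses the open positive cone. The Hahn–Banach and Riesz theorems give a measure $m\ge0$ and a number $c_0\ge0$, not both zero, with

$$c_0\mathcal P+\int(D/\chi)\,\mathrm dm\le0 .$$

*Finite mass.* Test with $f(x)=w^2x^2/4$ and $\xi(0)=1$. For large $w$ this gives

$$\int|\xi_i-\xi_j|^2\chi^{-1}\,\mathrm dm\le Cc_0 .$$

Put $\rho=\exp(-\frac12\int_0^t\alpha)$ and $\xi=\rho u$. Integrating the memory term by parts gives $\ddot u+w^2u=\mathrm O(\sup|u|)$. Variation of constants then yields

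$$\xi=\rho\cos wt+\mathrm O(1/w),\qquad \dot\xi=-w\rho\sin wt+\mathrm O(1),\qquad \xi_o\to0 .$$

Average over $w\in[\Omega,2\Omega]$ and let $\Omega\to\infty$. The averaged integrand tends to infinity on the diagonal; at $t=0$ this follows from $\ddot\xi(0)=-w^2$. On every other pair containing a time, its limit is at least $\min\rho^2/(2\chi)$. By Fatou's lemma, $m$ gives no mass to the diagonal, and $m/\chi$ is finite.

If $c_0=0$, the same bound confines $m$ to the two pairs formed by $\star$ and $o$. Then $\hat\xi=0$ for all large $w$. This is impossible, because $\hat\xi$ is entire in $w$ and equals $1$ at $w=0$. So put $\lambda=m/(c_0\chi)$. Dominated convergence extends the inequality to all test data.

*Dissipation.* Let $a$ be smooth and vanish near $0$. In $\mathbb C=\mathbb R^2$, take

$$\xi=a(t)\mathrm e^{\mathrm iwt}/w,\qquad G=\hat\xi/\sigma,\qquad \phi(0)=\phi_o=0 .$$

As $w\to\infty$, we have $\mathcal P\to0$, $\gamma=\frac12w^2\xi+\mathrm O(1)$ and

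$$\phi\to\psi:=-\tfrac14a^2-\tfrac12\int_0^t\alpha a^2 .$$

Give all functions of time the value zero at $\star$ and $o$. The quantity $D(j,i)$ stays bounded, and its average over $w$ tends to $\psi_i-\psi_j+a_j^2/2$. Therefore $\int(\psi_i-\psi_j)\,\mathrm d\lambda\le0$.

For a smooth nondecreasing $e$ vanishing near $0$, solve $\dot z+2\alpha z=\dot e$ with $z(0)=0$. Then $z\ge0$, and letting $a\to2\sqrt z$ uniformly gives $\psi\to-e$. Hence $\int(e_i-e_j)\,\mathrm d\lambda\ge0$. Step functions follow by pointwise approximation. ∎

### B.2 Discretization

By scaling, assume $\Delta+R^2\le1$. All constants and limits below are uniform in $f$, $d$ and $x_0$.

First take $\lceil L^{1/4}\rceil$ gradient steps of size $1/L$. They increase neither $\Delta$ nor $R$, and they make $\|\nabla f\|^2/L\le2L^{-1/4}$. Call the resulting point $x_0$.

Let $N=\lceil\frac12(T+T')\sqrt L\rceil$ and $h=T_0/N$. Then $1/L-h^2\ge\theta h^2$ for a fixed $\theta>0$. Put $I_k=((k-1)h,kh]$.

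Drive (2) with the input $\gamma=g_k$ on $I_k$ in place of the gradient, and call the response $x(t)$. Let $x_k$ be the position that would be reached at time $kh$ with zero input on $I_k$, and choose $g_k=\nabla f(x_k)$. This is a fixed-step method, with

$$x_1=x_0,\qquad x_k=x(kh)+(h^2+\mathrm O(h^3))\,g_k .$$

Define

$$\phi(t)=\Delta+\int_0^t\langle\gamma,\dot x\rangle=\Delta-\tfrac14\|\dot x\|^2-\tfrac12\int_0^t\langle\mathcal A\dot x,\dot x\rangle . \tag{16}$$

**Lemma B.2.** *We have $\|\dot x\|\le C$. There are a nondecreasing step function $e\ge0$ and a function $\delta\ge0$, with $\int\delta\to0$ as $L\to\infty$, such that for all $t\in(0,T_0]$ and $z$,*

$$|f(x(t))-f^\star-\phi(t)+e(t)|\le\delta(t),$$

$$f(z)\ge f(x(t))+\langle\gamma(t),z-x(t)\rangle+\tfrac\mu2\|z-x(t)\|^2-(1+\|z-x^\star\|)\delta(t).$$

*Proof.* Put $g_0=g_1$ and

$$\rho_k=h(1+\|g_{k-1}\|+\|g_k\|),\qquad F_k=f(x_k)-f^\star-\tfrac{h^2}2\|g_k\|^2\ge0,\qquad e_k=\phi(kh)-F_k .$$

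Then $e_1=\mathrm O(h^2\|g_1\|^2)=o(1)$. For $k\ge2$, the smooth convexity inequality

$$f(x_k)-f(x_{k-1})\le\langle g_k,x_k-x_{k-1}\rangle-\tfrac1{2L}\|g_k-g_{k-1}\|^2$$

gives

$$e_k-e_{k-1}\ge\tfrac\theta2h^2\|g_k-g_{k-1}\|^2-Ch\rho_k^2 . \tag{17}$$

Let $V_k=1+\max_{j\le k}\|\dot x(jh)\|$. The equation $\ddot x=-2\gamma-\mathcal A\dot x$ shows that $\rho_k$ and $\sup_{[0,kh]}\|\dot x\|$ are at most $CV_k$. Since $\phi(kh)\ge e_k$, (16) and (17) give $V_k^2\le C+Ch\sum_{j\le k}V_j^2$. Gronwall's inequality bounds $V_k$, and then (17) bounds $\sum h^2\|g_k-g_{k-1}\|^2$.

Next, $2hg_k=\dot x((k-1)h)-\dot x(kh)+\mathrm O(h)$. Summation by parts gives

$$\sum h^2\|g_k\|^2\le C+C\sum h\|g_k-g_{k-1}\|\le C\sqrt N .$$

Thus $h\sum\rho_k\to0$.

Consider the convex, nonnegative, $L$-smooth function $E(z)=f(z)-f(x_k)-\langle g_k,z-x_k\rangle$. On the segment $[x_{k-1},x_k]$, it is at most $\langle g_k-g_{k-1},x_k-x_{k-1}\rangle\le C\rho_k$. For $t\in I_k$, the point $x(t)$ is within $Ch\rho_k$ of this segment. Since $E(z+u)\le2E(z)+L\|u\|^2$, we get $E(x(t))\le C\rho_k$. Strong convexity at $x_k$ now gives the second inequality, with error $C\rho_k(1+\|z-x^\star\|)$.

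It also follows that $f(x(t))-f^\star=F_k+\mathrm O(\rho_k)$, while $\phi(t)=\phi(kh)+\mathrm O(\rho_k)$. On $I_k$, take

$$e=e_k-e_1+Ch\sum_{j\le k}\rho_j^2,\qquad \delta=C'\Big(\rho_k+|e_1|+h\sum_j\rho_j\Big).$$

By (17), $e$ is nondecreasing, and both claims hold. ∎

**Applying the multipliers.** The measure $\lambda$ may be singular, so we average over delays. Fix $\tau>0$. For $u\in(0,\tau)$, let $\xi^u(t)=x(t-u)-x^\star$, where $x=x_0$ at negative times.

Since $\dot x$ is bounded, the input of this curve is $\gamma(t-u)+\mathrm O(\tau)$ for $t>u$, and zero before. Assign it the value $\nabla f(x_0)$ at $t=0$. Its value function is $\phi(t-u)+\mathrm O(\tau)$, and its output is $\hat x-x^\star+\mathrm O(\tau)$. At $o$, use the true proximal data of $f$ for this output. Subtract $e(t-u)$ from the values, extending $e$ and $\delta$ by zero. Lemma B.2 gives

$$D(j,i)\ge-C\big(\tau+\delta(i-u)+\delta(j-u)+\mathbb 1_{j\in(0,\tau]}\big).$$

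The function $\mathcal E_\sigma$ is Lipschitz on bounded sets around $x^\star$, uniformly in $f$. Applying Lemma B.1 and averaging over $u$ therefore gives

$$\mathcal E_\sigma(\hat x)-\eta_1\Delta-\eta_2R^2\le C\Big(\tau+\lambda\{j\in(0,\tau]\}+\frac1\tau\int\delta\Big). \tag{18}$$

The right-hand side is arbitrarily small if we first choose $\tau$ small and then $L$ large.

### B.3 Removing the resolution

**Lemma B.3.** *Let $\beta=256\sigma^2\le1/3$ and $L\ge1/\sigma$. From any $x$, a fixed-step method with $8\lceil\sigma^{1/4}\sqrt L\rceil$ steps finds $z$ with*

$$f(z)\le f_\sigma(x),\qquad \|\nabla f(z)\|\le(1+\beta)\|\nabla f_\sigma(x)\|,\qquad \|z-x^\star\|\le\Big(\frac1{1+\sigma\mu}+\beta\Big)\|x-x^\star\| .$$

*Proof.* Let $\psi=f+\|\cdot-x\|^2/(2\sigma)$. It is $2L$-smooth and $\sigma^{-1}$-strongly convex. Its minimizer is $z^\star=x-\sigma G$, where $G=\nabla f_\sigma(x)$.

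On an $L'$-smooth convex function, $n$ steps of OGM give a gap of at most $L'R^2/n^2$. Likewise, $n$ steps of OGM-G give a squared gradient norm of at most $4L'\Delta/n^2$ (Kim & Fessler, 2016; 2021). Concatenate them as in (Nesterov et al., 2021), with $n=\lceil\sigma^{1/4}\sqrt L\rceil$. This maps $z'$ to a point $z$ with

$$\|z-z^\star\|\le\sigma\|\nabla\psi(z)\|\le4\sqrt\sigma\|z'-z^\star\| .$$

Four rounds starting from $x$ give $\|\nabla\psi(z)\|\le\beta\|G\|$.

Since $z=\mathrm{prox}_{\sigma f}(x+\sigma\nabla\psi(z))$, firm nonexpansiveness gives $\|z-z^\star\|\le\beta\sigma\|G\|$ and $\|\nabla f(z)-G\|\le\beta\|G\|$. By convexity,

$$f(z)\le f(z^\star)+(1+\beta)\beta\sigma\|G\|^2\le f_\sigma(x).$$

The last claim follows from $\sigma\|G\|\le\|x-x^\star\|$ and $\|z^\star-x^\star\|\le\|x-x^\star\|/(1+\sigma\mu)$. ∎

*Proof of Theorem 3.1(ii).* Choose $\sigma$ so small that $\beta\le1/3$, $8\sigma^{1/4}<(T'-T)/2$ and $(1+\beta)^2\eta<\eta'$. Run the method of Appendix B.2, and then apply Lemma B.3 at $\hat x$. The result satisfies $\mathcal E(z)\le(1+\beta)^2\mathcal E_\sigma(\hat x)$. By (18), for large $L$ this attains $\eta'$ in at most $T'\sqrt L$ steps. ∎

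*Proof of Corollary 3.2.* Theorem 3.1 gives

$$T^\star(\eta)\le\liminf_L\frac{N_L(\eta)}{\sqrt L},\qquad \limsup_L\frac{N_L(\eta')}{\sqrt L}\le T^\star(\eta)\quad(\eta'>\eta). \tag{19}$$

This proves the claim at continuity points with $\eta>0$.

Now let $\mu>0$. Passing from $f$ to $f_\sigma$ divides both the gap and the gradient norm by at least $1+\sigma\mu$. For small $\sigma$, Lemma B.3 therefore multiplies the gap, the squared gradient norm and the squared distance by at most $1-\sigma\mu/2$.

Apply it before and after a method attaining $\eta+\epsilon\mathbf 1$. Since $f_\sigma(x_0)-f^\star\le R^2/(2\sigma)$ and $R^2\le2\Delta/\mu$, the new initial data satisfy

$$\Delta'+R'^2\le C_\sigma(\eta_1\Delta+\eta_2R^2).$$

For small $\epsilon$, the combined method thus attains $\eta$. Its extra cost is $\mathrm O(\sigma^{1/4}\sqrt L)$, and we let $\sigma\to0$. ∎

## C Optimal rates for gradient norms

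We prove Theorem 3.3. Let $\mathcal I(\eta)$ be the integral in (7), which is continuous for $\eta\ne0$. Put

$$\mathcal R(\lambda)=\lambda^2/4+\mu\lambda+\eta_2-\mu\eta_1/2 .$$

### C.1 Lower bound

Take methods attaining $\eta$ with $N=\mathrm O(\sqrt L)$. Use the notation of Appendix A, and let $\Lambda_k=\mathbf 1^\top M_k\mathbf 1$. By (13),

$$\Lambda_{-1}=\eta_1,\qquad \Lambda_k-\Lambda_{k-1}=\mathbf 1^\top v_k,\qquad w_k\le\Lambda_k,\qquad 0\le(M_k\mathbf 1)_o\le\Lambda_k .$$

Therefore

$$\Pi^k(\mathbf 1)=\tfrac14(M_k\mathbf 1)_o^2+\mu\Lambda_k+\eta_2-\tfrac\mu2\eta_1\le\mathcal R(\Lambda_k).$$

Taking $y=\mathbf 1$ in (14) gives $\Lambda_k-\Lambda_{k-1}\le2h\sqrt{\Lambda_k\mathcal R(\Lambda_k)+Ch}$. These increments are $\mathrm O(h)$, so

$$(N+1)h\ge\int_{\eta_1}^{\Lambda_N}\frac{\mathrm d\lambda}{2\sqrt{\lambda\mathcal R(\lambda)+C'h}} .$$

The terminal condition of Lemma A.1, at $G=1$ and $y=-\sigma\mathbf 1$, gives

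$$1\le\sigma\Lambda_N+\sigma^2(\mu\Lambda_N+\eta_2)+Ch^2 .$$

Let $L\to\infty$ and then $\sigma\to0$. The upper limit of the integral tends to infinity. Substituting $\lambda=s^2$ proves $\liminf_LN_L(\eta)/\sqrt L\ge\mathcal I(\eta)$. By (19) and continuity, also $T^\star(\eta)\ge\mathcal I(\eta)$.

### C.2 Feasible solution

The function $s$ blows up at $T=\mathcal I(\eta)$ and satisfies $\ddot s=s^3/2+\mu s$. Since $\alpha\ge0$, energy decay gives $\|\dot x\|\le2\sqrt\Delta$. Hence the limit $y_o=x(T)$ exists. Put $y_\star=x^\star$ and

$$r(t)=\frac{4\eta_2}{2\dot s(0)+\eta_1}\exp\Big(-\int_0^ts\Big),\qquad v_\star=sr,\qquad v_o=s(2\dot s-r),\qquad \kappa_p=\alpha v_p-\dot v_p .$$

Both $v_p$ are nonnegative, because $\dot s$ increases, $r$ decreases and $\dot s(0)^2\ge\eta_2$. Differentiation gives

$$\kappa_\star=(2\dot s+s^2)r,\qquad \kappa_\star+\kappa_o=2\mu(s^2-\eta_1)+4\eta_2 .$$

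Consequently $\dot\kappa_p=2\mu v_p$, $\kappa_\star(0)=4\eta_2$ and $\kappa_o(0)=0$. Define

$$E=s^2\Big(f(x)-f(y_o)+\tfrac14\|\dot x\|^2\Big)+\sum_p\Big(\tfrac12v_p\langle\dot x,x-y_p\rangle+\tfrac14\kappa_p\|x-y_p\|^2\Big).$$

By (1), the derivative of the first term is $2s\dot s\,\big(f(x)-f(y_o)-\frac12\|\dot x\|^2\big)$. The derivative of the $p$-th summand is

$$v_p\Big(\tfrac12\|\dot x\|^2-\langle\nabla f(x),x-y_p\rangle+\tfrac\mu2\|x-y_p\|^2\Big)\le v_p\Big(\tfrac12\|\dot x\|^2-f(x)+f(y_p)\Big).$$

Since $v_\star+v_o=2s\dot s$, we obtain $\dot E\le-v_\star(f(y_o)-f^\star)\le0$. Also $E(0)\le\eta_1\Delta+\eta_2R^2$.

Let $G=\nabla f(y_o)$ and $\tau=T-t\to0$. Then $s\sim2/\tau$. From $\dot x=-2s^{-3}\int_0^ts^3\nabla f(x)$, we get

$$\dot x=-\tau G+o(\tau),\qquad x-y_o=\tfrac12\tau^2G+o(\tau^2).$$

The first term of $E$ tends to $3\|G\|^2$, and $\frac12v_o\langle\dot x,x-y_o\rangle$ tends to $-2\|G\|^2$. The $\kappa_\star$ term is nonnegative, and the remaining terms tend to zero. Hence

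$$\|G\|^2\le\eta_1\Delta+\eta_2R^2 .$$

For $\eta_1>0$, stopping the ODE at $T-\tau$ gives a model of length less than $T$, with

$$\|\nabla f_\sigma(x(T-\tau))\|\le\|G\|+2\tau\sqrt\Delta/\sigma .$$

Letting $\tau\to0$ and using the continuity of $\mathcal I$ gives $T^\star(\eta)\le\mathcal I(\eta)$ for every $\eta\ne0$. Thus $T^\star=\mathcal I$.

Corollary 3.2 now gives the limit in (7), unless $\mu=0$ and $\eta_1\eta_2=0$. In those two cases, the lower bound of Appendix C.1 is matched by the known guarantees $4L\Delta/N^2$ of OGM-G (Kim & Fessler, 2021) and $\varpi^4L^2R^2/(N+1)^4$ of lemniscate acceleration (Kim et al., 2026). ∎
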